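# False convergence of the line search Broyden-like method on squared equations, with applications to NCP and wLCP

Claude

*Autonomous unpublished manuscript*

**Abstract** Tang, Zhou and Sun proposed to solve nonlinear complementarity problems (NCP) and weighted linear complementarity problems (wLCP) by applying a Broyden-like method with a derivative-free line search to equations with squared components. Their convergence theory does not cover these equations, whose Jacobians are singular at the solution. We show that the method can converge to a non-solution, for every choice of the line search parameters. In any dimension $N\ge2$, a fold point satisfying growth and monotonicity conditions along its null line traps an open set of initial data with large initial matrices. Such points lie arbitrarily near every regular, coupled solution of a wLCP, or of a $C^2$ NCP reformulated with a $p$-norm, $p\ge2$. For two squared equations whose unsquared form is $C^2$ and has a nonsingular Jacobian at the root, failure is typical: with the identity as initial matrix, it occurs on a set of starting points of density one at the root. With the exact initial Jacobian and Broyden's update, it occurs with positive density under a curvature condition. This condition holds at every regular solution of a wLCP with two complementarity pairs, on the plane defined by its linear equations.

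**Keywords** Nonlinear equation · Broyden-like method · Derivative-free line search · Singular root · False convergence

## 1 Introduction

Let $F:\mathbb R^N\to\mathbb R^N$, $N\ge2$, have a locally Lipschitz Jacobian $F'$. We study the equation $F(x)=0$, mainly when

$$F=\big(g_1,\dots,g_r,\tfrac12g_{r+1}^2,\dots,\tfrac12g_N^2\big)^T, \tag{1.1}$$

where $g$ is $C^2$ near a zero $x^*$ and $g'(x^*)$ is nonsingular. The null space of $F'(x^*)$ then has dimension $N-r$.

Griewank (1986) and Li and Fukushima (2000) globalized Broyden-like methods by derivative-free line searches. Tang et al. (2022) generalized the Li–Fukushima rule. They proved that the resulting algorithm, N-BLM, converges to a solution if a level set is bounded, $F'$ is Lipschitz on it, and $F'$ is nonsingular at all accumulation points. They also proposed to apply N-BLM to reformulations of NCP and wLCP of the form (1.1), noting that the squared components have zero gradient at a solution. Neither their theorems nor their experiments cover these reformulations. This leads to our question: *does N-BLM solve (1.1), at least from starting points near $x^*$?*

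Earlier work suggests that it should, at a linear rate. Newton's method converges from a set of density one at regular singularities (Griewank, 1980). For first-order singularities with a one-dimensional null space, Decker and Kelley (1985) proved that the full-step Broyden method converges with ratio $(\sqrt5-1)/2$ from suitable initial data. Mannel (2021a) enlarged their domain of convergence to one of density one by a preliminary Newton-like step, and left more general singularities for future research.

False convergence of line search Newton methods is known from Powell (1970) and Byrd et al. (2004), but it does not occur near the root of (1.1); see Remark 1. The nonconvergence examples for BFGS and DFP (Dai, 2002; Liu et al., 2026) use specially constructed functions.

We answer the question negatively. The results hold for all line search parameters, and so they include the Li–Fukushima method.

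- In every dimension $N\ge2$, fold points satisfying Assumption 1 below trap an open set of pairs $(x^0,B_0)$ with $B_0$ large (Theorem 1). This applies near regular, coupled solutions of NCP and wLCP (Theorem 4).
- If $N=2$, $r=0$ and $B_0=I$, the method converges to a non-solution from a set of starting points of density one at $x^*$ (Theorem 2).
- If $N=2$, $r=0$, $B_0=F'(x^0)$ and Broyden's update is used whenever it is nonsingular, the same happens with positive density, unless a certain cubic form vanishes identically (Theorem 3). Theorem 5 applies this to wLCP with two pairs.

To our knowledge, no such results were previously known. They have a common cause. The matrix $B_k$ becomes much larger than the Jacobian in the directions orthogonal to the step, so the search line turns slowly. It turns towards a line along which the residual cannot be reduced, and the total correction of the oversized part of $B_k$ stays small.

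Section 2 recalls the algorithm and analyzes its search directions. Section 3 proves false convergence. Section 4 gives the applications, and Section 5 concludes.

## 2 Broyden-like method and its search directions

Norms are Euclidean or spectral, and $F_k:=F(x^k)$.

**Algorithm N-BLM** (Tang et al., 2022)

**Step 0** Fix $\gamma,\rho,\delta,\sigma,\theta\in(0,1)$, $\tau\in(0,1]$ and $\eta_k>0$ with $\sum_k\eta_k\le\eta<\infty$. Given $x^0$ and a nonsingular $B_0$, put $\Phi_0=\|F_0\|$ and $k=0$.

**Step 1** Stop if $F_k=0$. Otherwise solve $B_kd^k=-F_k$.

**Step 2** Take $\lambda_k=1$ if $\|F(x^k+d^k)\|\le\gamma\|F_k\|-\rho\|d^k\|^2$. Otherwise take the largest $\lambda_k\in\{1,\delta,\delta^2,\dots\}$ with
$$\|F(x^k+\lambda_kd^k)\|\le(1+\eta_k)\Phi_k-\sigma\|\lambda_kd^k\|^2 .$$

**Step 3** Put $s^k=\lambda_kd^k$, $x^{k+1}=x^k+s^k$ and
$$\Phi_{k+1}=(1-\tau)\frac{[(1+\eta_k)\Phi_k+1]\|F_{k+1}\|}{\|F_{k+1}\|+1}+\tau\|F_{k+1}\|,$$
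$$B_{k+1}=B_k+\theta_k\frac{(F_{k+1}-F_k-B_ks^k)(s^k)^T}{\|s^k\|^2},$$
where $\theta_k\in[1-\theta,1+\theta]$ makes $B_{k+1}$ nonsingular. Increase $k$ by one and return to Step 1.

The case $\tau=1$ is the Li–Fukushima method. By *Broyden's choice* we mean that $\theta_k=1$ whenever this value is admissible. Let $\chi:=\min\{\rho,\sigma\}$. We use only the following properties of the line search.

**Lemma 1** *Every run of N-BLM has the following properties.*

(i) $\|F_k\|\le e^\eta\|F_0\|$ *and* $\chi\|s^k\|^2\le e^\eta\|F_0\|$.

(ii) *If* $\lambda_k<1$, *then* $\|F(x^k+s^k/\delta)\|>\|F_k\|-\sigma\|s^k/\delta\|^2$.

(iii) *There is* $\Lambda_0$, *depending only on the parameters and an upper bound for* $\|F_0\|$, *such that for all* $j$,
$$\sup_{k\ge j}\|F_k\|+\sum_{k\ge j}\|s^k\|^2\le\Lambda_0\|F_j\|.$$

*Proof* Tang et al. (2022, Theorem 1, Lemma 1, (2.15) and (2.17)) show that
$$\|F_k\|\le\Phi_k\le\big(1+(1+\eta)e^\eta\|F_0\|\big)\|F_k\|,$$
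$$\chi\|s^k\|^2\le(1+\eta_k)\Phi_k-\|F_{k+1}\|,\qquad \frac{\chi\|s^k\|^2}{1+\|F_{k+1}\|}\le(1+\eta_k)\Phi_k-\Phi_{k+1}.$$
For $\tau=1$ the last inequality follows from the preceding one. It implies $(1+\eta_k)\Phi_k\le e^\eta\Phi_j$ for $k\ge j$. This gives (i), and summation gives (iii). Part (ii) holds because the trial step $s^k/\delta$ was rejected. □

**Remark 1** Lemma 1 does not depend on how $d^k$ is computed. For (1.1), the vector
$$d=-g'(x)^{-1}\big(g_1,\dots,g_r,\tfrac12g_{r+1},\dots,\tfrac12g_N\big)^T$$
solves $F'(x)d=-F(x)$ and satisfies $\|d\|^2=O(\|F(x)\|)$ near $x^*$. With this direction, (i) keeps the iterates near $x^*$, (ii) and Taylor's formula bound $\lambda_k$ away from zero, and (iii) gives $d^k\to0$. Thus Newton's method with the same line search converges to $x^*$ from every nearby point.

Let $v_k$ be a unit vector parallel to $d^k$, with $v_{k+1}^Tv_k\ge0$. Given a scale $\varepsilon>0$, define $h_k,\xi_k,U_k,a_k,\bar a_k$ by
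$$s^k=h_kv_k,\qquad B_kv_k=\xi_kF_k,\qquad U_k=\varepsilon B_k(I-v_kv_k^T),$$
$$a_k=F'(x^k)v_k,\qquad \bar a_k=(F_{k+1}-F_k)/h_k .$$
Then $\xi_kh_k=-\lambda_k$, and $U_k$ has rank $N-1$. Let $w_k$ be the unit vector with $w_k^TU_k=0$ and $w_k^TF_k>0$.

**Lemma 2** *Suppose that* $w_k^TF_{k+1}\ne0$. *Put*
$$\vartheta_k=\theta_k+(1-\theta_k)\lambda_k\in[1-\theta,1+\theta],\quad q_k=\frac{w_k^T\bar a_k}{w_k^TF_{k+1}},\quad \xi_k^+=(1-\theta_k)\xi_k+\vartheta_kq_k,$$
*and define* $e_k\perp v_k$ *by*
$$U_ke_k=-\varepsilon\vartheta_k(\bar a_k-q_kF_{k+1}). \tag{2.1}$$
*Then*
$$v_{k+1}=\frac{v_k+e_k}{\sqrt{1+\|e_k\|^2}},\qquad \xi_{k+1}=\frac{\xi_k^+}{\sqrt{1+\|e_k\|^2}}, \tag{2.2}$$
$$U_{k+1}=U_k-U_ke_kv_k^T+R_k,\qquad \|R_k\|\le\varepsilon|\xi_k^+|\,\|F_{k+1}\|\,\|e_k\|. \tag{2.3}$$

*Proof* The right side of (2.1) is orthogonal to $w_k$, so $e_k$ exists and is unique. Since $\xi_kF_k=\xi_kF_{k+1}+\lambda_k\bar a_k$, we have
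$$B_{k+1}v_k=(1-\theta_k)\xi_kF_k+\theta_k\bar a_k=(1-\theta_k)\xi_kF_{k+1}+\vartheta_k\bar a_k .$$
Also, $B_{k+1}$ agrees with $B_k$ on vectors orthogonal to $v_k$. Hence $B_{k+1}(v_k+e_k)=\xi_k^+F_{k+1}$, which gives (2.2). Finally, $U_{k+1}-U_k=\varepsilon B_{k+1}(v_kv_k^T-v_{k+1}v_{k+1}^T)$. This is (2.3) with
$$R_k=\varepsilon\xi_k^+F_{k+1}(\|e_k\|^2v_k-e_k)^T/(1+\|e_k\|^2).\qquad\square$$

Given $\Lambda\ge1$, we call iteration $k$ *stiff* if:

- the nonzero singular values of $U_k$ lie in $[1/\Lambda,\Lambda]$;
- $w_k^TF_k\ge1/\Lambda$ and $w_k^TF_{k+1}\ge1/\Lambda$;
- $\|F\|$, $\|F'\|$ and the Lipschitz constant of $F'$ are at most $\Lambda$ on the segment $[x^k,x^k+s^k/\delta]$.

From now on $\varepsilon$ is sufficiently small and $\ell:=\log(1/\varepsilon)$. Positive constants $c,C$, and those implied by $O(\cdot)$, are independent of $\varepsilon$, of iteration indices and of the choice of the $\theta_k$.

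**Lemma 3** *Suppose that iterations* $0,\dots,L-1$ *are stiff, that Lemma 1(ii) holds, and that*
$$\varepsilon\|B_0\|\le\Lambda,\qquad \sum_{k<L}h_k^2\le\Lambda,\qquad \sum_{k<L}\|a_k\|^2\le\varepsilon^{-3/2}.$$
*Then there are* $k_0\le C\ell$ *and numbers* $H_k\in[|h_k|,C]$ *such that, for* $k<L$,
$$\|e_k\|+\|U_{k+1}-U_k\|\le C\varepsilon(\|a_k\|+|h_k|), \tag{2.4}$$
$$\operatorname{sgn}(h_k)\,w_k^Ta_k\le CH_k, \tag{2.5}$$
$$\operatorname{sgn}(h_k)\,F_k^Ta_k\ge-CH_k. \tag{2.6}$$
*For* $k\ge k_0$, *(2.6) holds with* $|h_k|$ *in place of* $H_k$. *Moreover,*
$$\sum_{k<L}H_k^2\le C\ell,\qquad \sum_{k<L}\big(\|e_k\|^2+\|R_k\|\big)\le C\sqrt\varepsilon. \tag{2.7}$$

*Proof* We have $\bar a_k=a_k+O(|h_k|)$ and $|q_k|\le C\|\bar a_k\|$. So (2.1) gives the bounds on $e_k$ in (2.4) and (2.7). From $|\xi_0|\le C/\varepsilon$ and $|\xi_{k+1}|\le|\xi_k^+|\le\theta|\xi_k|+C$ we get $|\xi_k|\le C(1+\theta^k/\varepsilon)$. Hence $\|R_k\|\le C\|e_k\|$, and (2.4) follows.

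Let $k_0$ be the first index with $\theta^{k_0}\le\varepsilon$. For $k\ge k_0$, $\xi_k$ is bounded, so $\lambda_k\le C|h_k|$ and $\vartheta_k=\theta_k+O(|h_k|)$.

If $k+1<L$, then $\|w_{k+1}^TU_k\|\le C\|e_k\|$, so $w_{k+1}=\pm w_k+O(\|e_k\|)$. The sign is positive, because both vectors have inner product at least $1/\Lambda$ with $F_{k+1}$. Therefore $\tilde q_k:=w_k^Ta_k/w_k^TF_k$ satisfies
$$q_k=\tilde q_k+O(|h_k|),\qquad \tilde q_{k+1}=\tilde q_k+O(|h_k|+\|e_k\|).$$
For $E_k:=\xi_k-\tilde q_k$ and $k_0\le k<L-1$, (2.2) now gives
$$|E_{k+1}|\le\theta|E_k|+C(|h_k|+\|e_k\|).$$
Thus $\sum_{k_0\le k<L}E_k^2\le C$.

Put $H_k=|h_k|+1$ for $k<k_0$, and $H_k=|h_k|+|E_k|$ otherwise. Then $\sum H_k^2\le C\ell$. We have $\|R_k\|\le C\varepsilon$ for $k<k_0$, and $\|R_k\|\le C\varepsilon^2(\|a_k\|+H_k)^2$ for $k\ge k_0$. This completes (2.7).

Inequalities (2.5) and (2.6) are trivial for $k<k_0$, so let $k\ge k_0$. Since $h_k\xi_k<0$, we have $\operatorname{sgn}(h_k)\tilde q_k\le|E_k|$, which gives (2.5). If $\lambda_k<1$, Lemma 1(ii) and Taylor's formula give $h_kF_k^Ta_k\ge-Ch_k^2$. If $\lambda_k=1$, the same inequality holds because $|h_k|=1/|\xi_k|\ge c$. □

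Together, (2.5) and (2.6) say that the slopes of $w_k^TF$ and $\|F\|$ along the search line can have the same sign only if one of them is $O(H_k)$.

## 3 False convergence

### 3.1 Traps in arbitrary dimension

**Assumption 1** $F$ is $C^2$ near $\bar x$, and there are a unit vector $\bar v$ and a number $T>0$ with the following properties.

(i) $\ker F'(\bar x)=\mathbb R\bar v$, $\;F''(\bar x)[\bar v,\bar v]\notin\operatorname{range}F'(\bar x)$, and $F(\bar x)^TF''(\bar x)[\bar v,\bar v]>0$.

(ii) $\chi T^2>e^\eta\|F(\bar x)\|$, and the set
$$\mathcal I=\{t\in[-2T,2T]:\|F(\bar x+t\bar v)\|\le e^\eta\|F(\bar x)\|\}$$
is contained in $(-T,T)$.

(iii) For $t\in\mathcal I\setminus\{0\}$ and $x=\bar x+t\bar v$, both $tF(\bar x)^TF'(x)\bar v$ and $tF(x)^TF'(x)\bar v$ are positive.

Thus $\bar x$ is a fold point with $F(\bar x)\ne0$.

**Theorem 1** *Let Assumption 1 hold. There is a nonsingular matrix* $\bar B$ *with the following property. For each neighbourhood* $V$ *of* $\bar x$, *there are a neighbourhood* $\mathcal N$ *of* $(\bar x,\bar B)$ *and* $\varepsilon_0>0$ *such that, if* $0<\varepsilon\le\varepsilon_0$ *and* $(x^0,\varepsilon B_0)\in\mathcal N$, *then N-BLM converges to a point* $x^\infty\in V$ *with* $F(x^\infty)\ne0$. *This holds for every admissible choice of the* $\theta_k$.

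*Proof* **Coordinates for lines.** Let $\bar w=F(\bar x)/\|F(\bar x)\|$ and $\bar{\mathcal L}=\bar x+\mathbb R\bar v$. Let $\mathcal L$ be an oriented line near $\bar{\mathcal L}$, with unit direction $v$. By (i) and the implicit function theorem, $\bar w^TF'(\cdot)v$ has a unique zero $\pi(\mathcal L)$ on $\mathcal L$ near $\bar x$, and $\pi$ is $C^1$. Put
$$G(\mathcal L)=F'(\pi)v\in\bar w^\perp,$$
and let $Y(\mathcal L)$ be the orthogonal projection of $F(\pi)$ onto $\operatorname{range}F'(\bar x)$.

Rotate $\bar{\mathcal L}$ about $\bar x$ by changing its direction to $\bar v+e$. The corresponding derivative of $Y$ is zero, and that of $G$ is
$$Se=F'(\bar x)e-\frac{\bar w^TF'(\bar x)e}{\bar w^TF''(\bar x)[\bar v,\bar v]}\,F''(\bar x)[\bar v,\bar v].$$
By (i), $S$ has kernel $\mathbb R\bar v$ and range $\bar w^\perp$. The derivative of $Y$ under a translation $z\perp\bar v$ is $F'(\bar x)z$. Hence $(Y,G)$ is a $C^1$ chart on the space of oriented lines near $\bar{\mathcal L}$.

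Define $\bar B=S+\bar w\bar v^T$. If $\mathcal N$ is small, we may take $v_0$ close to $\bar v$, and then $U_0$ is close to $S$.

**The induction.** Let $\mathcal L_k=x^k+\mathbb Rv_k$, and write $\pi_k,G_k,Y_k$ for the associated values. Fix a small $r_0>0$ and require $\|x^0-\bar x\|\le r_0$. Constants below are independent of $r_0$, and $\omega$ denotes bounds that tend to zero with $r_0$. We prove that
$$\operatorname{dist}(\mathcal L_k,\bar{\mathcal L})\le r_0,\qquad\|U_k-S\|\le r_0,\qquad\sum_{j\le k}\|a_j\|^2\le\varepsilon^{-3/2} \tag{3.1}$$
for all $k$. This holds for $k=0$. Assume it for $k<L$.

By Lemma 1(i) and Assumption 1(ii), all steps are shorter than $T$. If $k<L$ and $\|x^k-\bar x\|<T$, then $x^{k+1}$ lies on $\mathcal L_k$, is within $2T$ of $\bar x$, and has residual at most $e^\eta\|F_0\|$. By compactness it is within $\omega$ of $\bar x+\mathcal I\bar v$, and so again within $T$ of $\bar x$. Thus $x^0,\dots,x^L$ are all within $\omega$ of that set.

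By (iii), $\mathcal I$ is an interval on which $\bar w^TF(\bar x+t\bar v)\ge\|F(\bar x)\|$. It follows that $w_k=\bar w+O(r_0)$ and that iterations $k<L$ are stiff. So Lemma 3 applies.

**Contraction of $G_k$.** Write $x^k=\pi_k+t_kv_k$. Then
$$t_k\bar w^Ta_k\ge ct_k^2,\qquad t_k\big(F_k^Ta_k-F(\pi_k)^TG_k\big)\ge ct_k^2 .$$
For small $|t_k|$ these inequalities follow from (i) by the mean value theorem. For the remaining values they follow from (iii) by compactness.

We have $a_k=G_k+O(|t_k|)$. Also $F(\pi_k)^TG_k=O(r_0\|G_k\|)$, because $G_k\perp F(\bar x)$. Apply (2.5) if $h_kt_k>0$, and (2.6) if $h_kt_k<0$. In both cases,
$$|t_k|\le C(r_0\|G_k\|+H_k). \tag{3.2}$$
Put $b_k=\|G_k\|+H_k$. By (3.2), both $\bar a_k-G_k$ and $q_k$ are $O(r_0\|G_k\|+H_k)$. Hence (2.1) gives
$$\|e_k\|\le C\varepsilon b_k,\qquad Se_k=-\varepsilon\vartheta_kG_k+\varepsilon\,O(r_0\|G_k\|+H_k).$$

The line $\mathcal L_{k+1}$ is obtained by rotating $\mathcal L_k$ about $x^{k+1}$. This equals the same rotation about $\pi_k$, followed by a translation of size $O((|t_k|+|h_k|)\|e_k\|)$. Since $G$ is $C^1$,
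$$G_{k+1}=(1-\varepsilon\vartheta_k)G_k+\varepsilon\,O(\omega\|G_k\|+H_k).$$
For small $r_0$, this yields $\|G_{k+1}\|^2\le(1-c\varepsilon)\|G_k\|^2+C\varepsilon H_k^2$. Summing and using (2.7), we obtain
$$\|G_L\|^2+\varepsilon\sum_{k<L}b_k^2\le C\kappa,\qquad\kappa:=\|G_0\|^2+\sqrt\varepsilon . \tag{3.3}$$

**Drift of $Y_k$ and $U_k$.** The vector $\pi_{k+1}-\pi_k$ is $O(\|e_k\|)$, and its part orthogonal to $v_k$ is $O(b_k\|e_k\|)$. Since $F'(\pi_k)v_k=G_k$, Taylor's formula gives
$$\|Y_{k+1}-Y_k\|\le C\varepsilon b_k^2. \tag{3.4}$$

Let $\hat v_k$ be the direction of the line with coordinates $(Y_k,0)$, and put $P_k=I-\hat v_k\hat v_k^T$. Then $v_k-\hat v_k$, $P_kv_k$ and $U_k-U_kP_k$ are all $O(\|G_k\|)$, while $P_{k+1}-P_k=O(\varepsilon b_k^2)$. By (2.3),
$$\|U_{k+1}P_{k+1}-U_kP_k\|\le C\varepsilon b_k^2+\|R_k\|.$$
Together with (2.7), (3.3) and (3.4), this shows that
$$\operatorname{dist}(\mathcal L_L,\mathcal L_0)+\|U_L-U_0\|\le C\sqrt\kappa,\qquad\sum_{k\le L}\|a_k\|^2\le C/\varepsilon .$$
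For small $\mathcal N$ and $\varepsilon_0$, (3.1) therefore holds at $k=L$, and hence for all $k$.

Now (3.2)–(3.4) show that $G_k\to0$, $t_k\to0$ and $Y_k$ converges. So $\pi_k$ and $x^k$ converge to a common point within $Cr_0$ of $\bar x$. For small $r_0$, this point lies in $V$ and is not a solution. □

### 3.2 Failure from typical starting points

We next show that the usual initial matrices lead into a trap.

**Assumption 2** $F=\frac12(g_1^2,\dots,g_N^2)^T$, where $g$ is $C^2$ near $x^*$, $g(x^*)=0$, and $A:=g'(x^*)$ is nonsingular.

In the proofs we take $x^*=0$ and consider only runs with $\|F_0\|\le1$. To *rescale at index* $j$, put $\varrho=\|x^j\|$, renumber the iterates so that $j$ becomes $0$, and replace $x,g,F,B$ by
$$x/\varrho,\qquad g(\varrho\,\cdot)/\varrho,\qquad F(\varrho\,\cdot)/\varrho^2,\qquad B/\varrho .$$
This preserves the equation for $d^k$, the matrix update, and Lemma 1(ii) and (iii).

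For small $\varrho$, the rescaled iterates stay in a fixed ball. Indeed, their residuals and steps are bounded by Lemma 1(iii), and $\|F(x)\|\ge c\|x\|^2$ for $\|x\|\le c/\varrho$. On any fixed ball, the rescaled $g'$ equals $A+O(\varrho)$ and has Lipschitz constant $O(\varrho)$.

For $N=2$, let $v^\perp$ denote the rotation of $v$ by $\pi/2$, and put $u_k=U_kv_k^\perp=\varepsilon B_kv_k^\perp$. Theorem 1 cannot be used here, since the last condition in Assumption 1(i) fails when $g$ is linear. The next lemma takes its place.

**Lemma 4** *Let Assumption 2 hold with* $N=2$, *and fix* $\Lambda_1\ge1$. *Consider a run rescaled with* $\varrho\le\Lambda_1\varepsilon$. *Suppose that, after rescaling:*

(a) $\varepsilon\|B_0\|\le\Lambda_1$, *and the components of* $u_0$ *have opposite signs;*

(b) $\det(v_0,x^0)$ *and all components of* $u_0$ *and* $Av_0$ *have absolute value at least* $1/\Lambda_1$.

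*If* $\varepsilon$ *is sufficiently small, the rescaled iterates converge to a point* $x^\infty$ *with* $c\le\|x^\infty\|\le C$, *at which exactly one of* $g_1,g_2$ *vanishes.*

*Proof* At iteration $k$, write
$$z=g(x^k),\qquad p=\frac{g'(x^k)v_k}{\|g'(x^k)v_k\|}=(\cos\psi_k,\sin\psi_k),\qquad z=\nu_kp+D_kp^\perp,$$
with $|\psi_{k+1}-\psi_k|\le\pi$. Thus $D_k=\det(p,z)$.

We first normalize signs. Exchanging the two equations reverses the sign of $D_0\,(u_0)_2\det A$, while changing the sign of one $g_i$ or of all $v_k$ preserves it. We may therefore assume that this product is positive, that $D_0>0$, and that $\psi_0\in(0,\pi/2)$. By (b), $D_0\ge c$ and $c\le\psi_0\le\pi/2-c$.

Let $r_0=\varepsilon^{2/5}$, and let $K$ be the first index with $\psi_K<r_0$, or $\infty$ if there is none. Put $D_*=e^{-3C_0}D_0/3$, where $C_0$ is specified in Step 2 and depends only on $\Lambda_1$. We prove by induction that
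$$D_k\ge D_*,\quad\|u_k-u_0\|\le\frac1{2\Lambda_1},\quad\sum_{j\le k}\|a_j\|^2\le\varepsilon^{-3/2},\quad|\psi_k|\le\varepsilon^{1/4}\ \text{ if }k\ge K. \tag{3.5}$$
This holds for $k=0$. Assume it for $k<L$.

**Step 1: recursions.** The components of $u_k$ have opposite signs, and $F_k\ge0$. Hence both components $w_{k,1},w_{k,2}$ of $w_k$ are bounded below by a positive number depending only on $\Lambda_1$. Moreover,
$$\det(p,g(x^{k+1}))=D_k+O(\varepsilon h_k^2). \tag{3.6}$$
So $\|g(x^k)\|$ and $\|g(x^{k+1})\|$ are at least $D_*/2$. Iterations $k<L$ are therefore stiff, and Lemma 3 applies.

Write $e_k=\varphi_kv_k^\perp$. By (2.3), $u_{k+1}=\sqrt{1+\varphi_k^2}\,u_k+R_kv_{k+1}^\perp$. So (2.7) gives
$$\|u_L-u_0\|\le C\sqrt\varepsilon. \tag{3.7}$$

Taking the determinant of (2.1) with $F_{k+1}$, we find
$$\varphi_k=-\varepsilon\vartheta_k\frac{\det(F_k,\bar a_k)}{\det(F_{k+1},u_k)}. \tag{3.8}$$
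The denominator has the sign of $(u_0)_2$ and is bounded away from zero. Also,
$$a_k=\|g'(x^k)v_k\|\,(z_1p_1,z_2p_2),\qquad\det(F_k,a_k)=-\tfrac12\|g'(x^k)v_k\|\,z_1z_2D_k .$$
The map that $g'(x^k)$ induces on angles has a derivative with the sign of $\det A$ and absolute value in $[c,C]$. Replacing $g'(x^k)$ by $g'(x^{k+1})$ changes angles by $O(\varepsilon|h_k|)$. Our sign normalization therefore gives
$$\Delta\psi_k:=\psi_{k+1}-\psi_k=\varepsilon\Gamma_kz_1z_2+O(\varepsilon|h_k|),\qquad c\le\Gamma_k\le C. \tag{3.9}$$

By (2.4), we also have $|\Delta\psi_k|\le C\varepsilon(\|a_k\|+|h_k|)$. From (3.6),
$$D_{k+1}=D_k-\nu_k\Delta\psi_k+\epsilon_k,\qquad\sum_{k<L}|\epsilon_k|\le C\varepsilon^{1/4}. \tag{3.10}$$
Here $\epsilon_k=O(|h_k\Delta\psi_k|+|\Delta\psi_k|^2+\varepsilon h_k^2)$, and the sum is bounded by (3.5) and the Cauchy–Schwarz inequality.

Up to factors in $[c,C]$, the slopes $w_k^Ta_k$ and $F_k^Ta_k$ equal
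$$\alpha_k=w_{k,1}z_1p_1+w_{k,2}z_2p_2,\qquad\beta_k=z_1^3p_1+z_2^3p_2 .$$
By (2.5) and (2.6),
$$\alpha_k\beta_k>0\quad\Longrightarrow\quad\min\{|\alpha_k|,|\beta_k|\}\le CH_k. \tag{3.11}$$

**Step 2: the indices $k<\min\{K,L\}$.** Fix a small $\kappa>0$, and call $k$ *good* if $H_k\le\kappa^2r_0$. By (2.7), there are $O(\ell\varepsilon^{-4/5})$ other indices. Their total contribution to $\sum|\Delta\psi_k|$ is $O(\ell\varepsilon^{1/5})=o(1)$.

Let $k$ be good, and suppose that $p_1,p_2\ge r_0/2$. We claim that $z_1z_2\le-\kappa r_0$. Suppose not. Let $z_j$ be the component of larger absolute value, so that $|z_j|\ge D_*/2$. The $j$th terms of $\alpha_k$ and $\beta_k$ have the sign of $z_j$ and absolute value at least $cr_0$. The other terms either have the same sign or are $O(\kappa r_0)$. For small $\kappa$, this contradicts (3.11).

By (3.9), it follows that $\Delta\psi_k\le-c\varepsilon r_0$. Inductively, $\psi_k\le\psi_0+o(1)$, so the condition $p_1,p_2\ge r_0/2$ holds throughout this range. Since $|\Delta\psi_k|\le C\varepsilon$, the angle is still positive at the end of the range. Consequently,
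$$\sum_{k<\min\{K,L\}}|\Delta\psi_k|\le2,\qquad\min\{K,L\}\le C\varepsilon^{-7/5}. \tag{3.12}$$

Next, with absolute implied constants,
$$\alpha_k=\nu_k(w_{k,1}p_1^2+w_{k,2}p_2^2)+O(D_k),\qquad\beta_k=\nu_k^3(p_1^4+p_2^4)+O(D_k\|z\|^2).$$
Choose $C_0$, depending only on $\Lambda_1$, so that $|\nu_k|\ge C_0D_k$ makes each leading term at least twice its error. For a good $k$, this inequality would contradict (3.11), because $D_k\ge D_*$ and $H_k=o(1)$. Thus $|\nu_k|\le C_0D_k$ at good indices. By (3.10) and (3.12),
$$D_k\ge e^{-3C_0}D_0-o(1)\ge2D_*\qquad(k\le\min\{K,L\}). \tag{3.13}$$
If $L\le K$, then (3.7), (3.12) and (3.13) prove (3.5) at $L$.

**Step 3: the indices $K\le k<L$.** All sums in this step run over this range. Note that $K\ge c/\varepsilon>k_0$ and $0<\psi_K<r_0$.

Put $t_k=g_1(x^k)$. By (3.5), $z_2\ge D_*/2$. So $\alpha_k$ is a combination of $t_k$ and $\psi_k$, and $\beta_k$ is a combination of $t_k^3$ and $\psi_k$, with coefficients in $[c,C]$. Also, $\|a_k\|\le C(|t_k|+|\psi_k|)$. By (3.9) and the mean value theorem,
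$$\Delta\psi_k=\varepsilon\Gamma_k't_k+O(\varepsilon|h_k|),\qquad t_{k+1}-t_k=\Gamma_k''h_k,\qquad\Gamma_k',\Gamma_k''\in[c,C]. \tag{3.14}$$

The slope inequalities have three consequences.

- By (3.11), $|\psi_k|\le C(|t_k|+H_k)$.
- If $t_kh_k>0$, then (2.5) gives $|t_k|\le C(|\psi_k|+H_k)$. If in addition $t_k\psi_k>0$, it gives $|t_k|+|\psi_k|\le CH_k$.
- If $t_kh_k<0$ and $t_k\psi_k>0$, the sharper form of (2.6) gives $|\psi_k|\le C|h_k|$.

Writing $(\cdot)_+$ for the positive part, we obtain
$$\psi_k^2\le C(|t_k\psi_k|+H_k^2),\quad(t_kh_k)_+\le C(|\psi_k|+H_k)H_k,\quad(t_k\psi_k)_+\le C(|t_kh_k|+H_k^2). \tag{3.15}$$

Put $S_1=\sum t_k^2$, $S_2=\sum\psi_k^2$ and $S_3=\sum|t_k\psi_k|$. Then $S_2\le C(S_3+\ell)$. Summing the increments of $t_k^2$ gives
$$\sum|t_kh_k|\le C+C\sum(t_kh_k)_+\le C\big(\ell+\sqrt{\ell S_2}\big).$$
Summing the increments of $\psi_k^2$ gives
$$\psi_L^2/\varepsilon+cS_3\le r_0^2/\varepsilon+C\sum(t_k\psi_k)_++C\sqrt{S_2}+C\varepsilon(S_1+1).$$
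Combine these estimates with (3.15), and absorb $\sqrt{\ell S_2}$ by Young's inequality. Since $r_0^2/\varepsilon=\varepsilon^{-1/5}\ge\ell$, the result is
$$\psi_L^2/\varepsilon+S_2+S_3\le C(\varepsilon^{-1/5}+\varepsilon S_1). \tag{3.16}$$

We bound $S_1$ by a discrete interpolation argument of Landau–Kolmogorov type. Let $W=\lceil\varepsilon^{-2/5}\rceil$. For $K\le k<L-W$, put $V_k=\sum_{j=k}^{k+W-1}|h_j|$, so that $\sum_kV_k^2\le CW^2$. Suppose that $|t_k|>C_1V_k$, where $C_1$ is a large constant. Then (3.14) gives $t_j/t_k\in[\frac12,2]$ for $k\le j\le k+W$, and
$$|\psi_{k+W}-\psi_k|\ge c\,\varepsilon W|t_k|.$$
For such $k$ we therefore have
$$\varepsilon Wt_k^2\le C(|t_k\psi_k|+|t_{k+W}\psi_{k+W}|).$$
The remaining indices, including the last $W$, contribute at most $CW^2$ to $S_1$. Hence
$$\varepsilon S_1\le C\varepsilon W^2+CS_3/W\le C\varepsilon^{1/5}+C\varepsilon^{2/5}(\varepsilon S_1).$$
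Together with (3.16), this gives
$$S_1+S_2\le C\varepsilon^{-4/5},\qquad|\psi_L|\le C\varepsilon^{2/5}. \tag{3.17}$$
Since $|\nu_k|\le C\|a_k\|$, (3.10) now yields
$$\sum|D_{k+1}-D_k|\le C\varepsilon\sum(\|a_k\|^2+h_k^2)+C\varepsilon^{1/4}\le C\varepsilon^{1/5}. \tag{3.18}$$

Estimates (3.7), (3.12), (3.13), (3.17) and (3.18) prove (3.5) at $L$. So (3.5) holds for all $k$, and $K$ is finite by (3.12). Letting $L\to\infty$ in (3.17) and (3.18), we get $t_k\to0$, $\psi_k\to0$ and $D_k\to D_\infty\ge D_*$. Thus $g(x^k)\to(0,D_\infty)$. The lemma follows because $g$ is a diffeomorphism on a neighbourhood of the closed ball containing the iterates. □

Let $\Omega$ be an open subset of the unit circle. We say that N-BLM *fails along* $\Omega$ if each compact $\Omega'\subset\Omega$ admits $\varepsilon_0>0$ with the following property. From every
$$x^0=x^*+\varepsilon\hat x,\qquad\hat x\in\Omega',\quad0<\varepsilon\le\varepsilon_0,$$
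the iterates converge to a point $x^\infty$ at which exactly one of $g_1,g_2$ vanishes.

The *density* of a set at $x^*$ is the limit of the fraction it occupies in small discs centred at $x^*$. Failure along $\Omega$ implies failure on a set of density $|\Omega|/2\pi$. In the next two theorems, constants may depend on $\Omega'$.

**Theorem 2** *Let Assumption 2 hold with* $N=2$, *and let* $B_0=I$. *For every admissible choice of the* $\theta_k$, *N-BLM fails along the complement of a finite set of directions, with* $c\varepsilon\le\|x^\infty-x^*\|\le C\varepsilon$. *In particular, it converges to a non-solution from a set of starting points of density one at* $x^*$.

*Proof* Put $p=A\hat x$ and $p^{[2]}=(p_1^2,p_2^2)$. Exclude the directions at which
$$p_1p_2\,(Ap^{[2]})_1\,(Ap^{[2]})_2\,\det(p,Ap^{[2]})=0 .$$
Each factor is a nonzero homogeneous polynomial in $p$. For the last factor, this is because its four coefficients are the entries of $A$, up to sign. So only finitely many directions are excluded.

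Rescale at index $0$. Then $\varepsilon B_0=I$, and we may take $v_0=p^{[2]}/\|p^{[2]}\|+O(\varepsilon)$. This vector has positive components, so those of $u_0=v_0^\perp$ have opposite signs. Condition (b) of Lemma 4 holds uniformly on $\Omega'$, and that lemma gives the result. □

The identity is a poor approximation of $F'(x^0)$. We now show that the method can produce the same situation from the exact Jacobian.

**Theorem 3** *Let Assumption 2 hold with* $N=2$, *let* $B_0=F'(x^0)$, *and use Broyden's choice of the* $\theta_k$. *Put*
$$p=A\hat x,\qquad\tilde p=A\hat x^\perp,\qquad\kappa(\hat x)=\frac{\det(A\hat x,\,g''(x^*)[\hat x,\hat x])}{2\det A}.$$
*Then N-BLM fails along*
$$\Omega=\{\hat x:\ p_1p_2\tilde p_1\tilde p_2<0,\ \kappa(\hat x)\ne0\},$$
*with* $c\varepsilon^2\le\|x^\infty-x^*\|\le C\varepsilon^2$. *If* $\kappa\not\equiv0$, *then* $|\Omega|/2\pi=2\alpha/\pi$, *where* $\alpha\in(0,\pi/2]$ *is the angle between the lines spanned by the rows of* $A$.

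*Proof* Rescale at index $0$. Then $x^0=\hat x$ and
$$g(x)=Ax+\varepsilon Q(x)+o(\varepsilon\|x\|^2),$$
where $Q(x)=\frac12g''(x^*)[x,x]$ is computed from the original $g$. Write
$$x^k=t_kv_k+\zeta_kv_k^\perp,\qquad t_k'=t_k+h_k,\qquad\hat u_k=B_kv_k^\perp .$$
Since $d^0=-\frac12g'(\hat x)^{-1}g(\hat x)=-\frac12\hat x+O(\varepsilon)$, we may take $v_0=\hat x+O(\varepsilon)$. Then $\zeta_0=O(\varepsilon)$ and $0\le1-t_0=O(\varepsilon^2)$.

Fix a large constant $M$, and let $K$ be the first index with $t_K\le M\varepsilon$. We show by induction that, for $k\le K$,
$$|\zeta_k|\le|\zeta_0|+(|\kappa|+1)\varepsilon,\qquad\|v_k-\hat x\|+\|\hat u_k-(p_1\tilde p_1,p_2\tilde p_2)\|\le\sqrt\varepsilon, \tag{3.19}$$
$$0<t_k\le1,\qquad d^k=-\mu_kt_kv_k\quad\text{with }\mu_k\in[\tfrac15,\tfrac35]. \tag{3.20}$$
These hold for $k=0$. Let $k<K$, assume them up to $k$, and drop the index from $t,t',\zeta$. Put $\iota=\varepsilon/t+\sqrt\varepsilon$, which is small when $M$ is large.

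At each point $\tilde tv_k+\zeta v_k^\perp$ of the segment $[x^k,x^k+d^k]$, we have
$$g_i=\tilde t\,p_i(1+O(\iota)),\qquad g_i'v_k=p_i(1+O(\iota)).$$
So $\|F\|$ decreases along this segment at a rate of at least $ct$ per unit length. If $\lambda_k<1$, Lemma 1(ii) gives $|h_k|\ge ct$. If $\lambda_k=1$, (3.20) gives the same bound. Hence
$$2/5\le t'/t\le1-c. \tag{3.21}$$

The same expansions give
$$\det(F_{k+1},\hat u_k)=\tfrac12t'^2p_1p_2\det A\,(1+O(\iota)),$$
$$\det(\bar a_k,\hat u_k)=\tfrac12(t+t')p_1p_2\det A\,(1+O(\iota)).$$
The second determinant is nonzero, so $\theta_k=1$ is admissible and is used. The first is nonzero, so Lemma 2 applies, with $\xi_k^+=(t+t')t'^{-2}(1+O(\iota))$.

Put $z=g(x^k)$ and $z'=g(x^{k+1})$. Then
$$\det(F_k,F_{k+1})=\tfrac14(z_1z_2'+z_2z_1')\det(z,z').$$
Since $\det(x^k,x^{k+1})=-\zeta h_k$ and $|h_k|\ge ct$,
$$\det(z,z')=h_k\det A\,\big(-\zeta+\varepsilon\kappa tt'+O(\varepsilon^2t)+o(\varepsilon t^2)\big).$$
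Identity (3.8), which uses only Lemma 2, reads
$$\varphi_k=-\frac{\det(F_k,F_{k+1})}{h_k\det(F_{k+1},\hat u_k)}.$$
Therefore
$$t'\varphi_k=t(\zeta-\varepsilon\kappa tt')+O(\varepsilon^2)+o(\varepsilon t),$$
and in particular $\varphi_k=O(\varepsilon)$. By (2.2), $t_{k+1}=t'(1+O(\varepsilon))$ and
$$\zeta_{k+1}=\frac{\zeta-\varphi_kt'}{\sqrt{1+\varphi_k^2}}=(1-t)\zeta+\varepsilon\kappa t^2t'+O(\varepsilon^2)+o(\varepsilon t). \tag{3.22}$$
Also $\mu_{k+1}=\frac{t'}{t+t'}(1+O(\iota))$, and $\frac{t'}{t+t'}\in[\frac27,\frac12]$. This gives (3.20) at $k+1$.

By (3.21), the $t_k$ decrease geometrically, so there are only $O(\ell)$ steps. The vectors $v_k$ and $\hat u_k$ change by $O(\varepsilon)$ per step, and the errors in (3.22) sum to $o(\varepsilon)$. The main part of (3.22) is a convex combination of $\zeta$ and $\varepsilon\kappa tt'$. Thus (3.19) also holds at $k+1$, and the induction is complete.

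Solving (3.22), and using $1-t_0=O(\varepsilon^2)$, we get
$$\zeta_K=\varepsilon\kappa\sum_{k<K}t_k^2t_k'\prod_{k<j<K}(1-t_j)+o(\varepsilon).$$
All terms of the sum are nonnegative. The first is at least $c$, by the geometric decay of the $t_j$. Hence $|\zeta_K|$ and $\|x^K\|$ both lie in $[c\varepsilon,C\varepsilon]$. The matrix $B_K$ is bounded, since it maps $v_{K-1}$ and $v_{K-1}^\perp$ to $\bar a_{K-1}$ and $\hat u_{K-1}$.

Now rescale the original run at index $K$. The factor $\varrho$ is of order $\varepsilon^2$. By (3.19) and the definition of $\Omega$, the hypotheses of Lemma 4 hold, and the first assertion follows.

Finally, let $\phi,\phi_1,\phi_2$ be the polar angles of $\hat x$ and of the rows of $A$. The product $p_1p_2\tilde p_1\tilde p_2$ has the sign of $\sin2(\phi-\phi_1)\sin2(\phi-\phi_2)$. This is negative on a fraction $2\alpha/\pi$ of the circle. □

For more than two squared equations and $B_0=I$, we have only the following weaker result. It excludes a uniform local linear rate.

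**Proposition 1** *Let Assumption 2 hold, and let* $B_0=I$. *Fix a unit vector* $\hat x$ *such that* $A\hat x$ *has no zero component and* $((A\hat x)_i^2)_{i\le N}$ *is not parallel to* $\hat x$. *If* $x^0=x^*+\varepsilon\hat x$ *and* $\varepsilon$ *is small, then* $\|x^k-x^*\|\ge c\varepsilon$ *for all* $k\le c/\varepsilon$.

*Proof* Rescale at index $0$, and take $v_0=F_0/\|F_0\|$. Then $U_0=I-v_0v_0^T$, all components of $w_0=v_0$ are at least $c$, and the first search line has distance at least $c$ from the origin. The iterations remain stiff as long as $U_k$ is close to $U_0$ and this distance is at least half its initial value. By (2.4), both quantities change by $O(\varepsilon)$ per iteration. So both conditions persist for $c/\varepsilon$ iterations. □

## 4 Applications to NCP and wLCP

The NCP asks for $x,s\in\mathbb R^n_+$ with $s=f(x)$ and $x^Ts=0$. The wLCP, with weights $w\in\mathbb R^n_+$, asks for $x,s\in\mathbb R^n_+$ and $y\in\mathbb R^m$ satisfying $x_is_i=w_i$ for all $i$ and the $n+m$ equations $Px+Qs+Ry=d$.

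The reformulations of Tang et al. (2022) have the form (1.1) in the variable $X=(x,s)$ or $X=(x,s,y)$. The first $r$ components of $g$ are $s-f(x)$ or $Px+Qs+Ry-d$. The others are $g_{r+i}=\phi_i(x_i,s_i)$, where, respectively,
$$\phi_i(a,b)=(|a|^p+|b|^p)^{1/p}-a-b\qquad\text{or}\qquad\phi_i(a,b)=\sqrt{a^2+b^2+2w_i}-a-b .$$
We assume that $f$ is $C^2$ and $p\ge2$. We call a solution $X^*$ *regular* if $x^*+s^*>0$ and $g'(X^*)$ is nonsingular. Then $g$ is $C^2$ near $X^*$.

### 4.1 Problems of arbitrary size

At a regular solution, let $v^i$ span the common null space of all rows of $g'(X^*)$ except row $r+i$. We call $X^*$ *coupled* if, for some $i\ne j$, the vector $v^i$ has a nonzero entry in position $x_j$ or $s_j$.

For the NCP, the $v^i$ form a basis of the graph of $f'(x^*)$. So a regular solution is coupled whenever $f'(x^*)$ is not diagonal.

**Theorem 4** *Let* $X^*$ *be a regular, coupled solution of a wLCP, or of an NCP with* $f\in C^2$ *and* $p\ge2$. *Let* $V$ *be a neighbourhood of* $X^*$. *There is a nonempty open set of pairs* $(X^0,B_0)$, *with* $X^0\in V$, *from which N-BLM converges to a point of* $V$ *that is neither a solution nor a stationary point of* $\|F\|^2$.

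*Proof* Take $i,j$ as in the definition of coupling, and let $J=\{r+1,\dots,r+n\}\setminus\{r+i\}$. For small $\kappa>0$, define $\bar X$ near $X^*$ by $g_l(\bar X)=\kappa$ for $l\in J$ and $g_l(\bar X)=0$ otherwise. Let $\bar v$ be a unit vector with $g_l'(\bar X)\bar v=0$ for all $l\ne r+i$. We verify Assumption 1 at $\bar X$.

(i) The kernel of $F'(\bar X)$ is $\mathbb R\bar v$. Its range consists of the vectors whose component $r+i$ is zero. This range does not contain $F''(\bar X)[\bar v,\bar v]$, whose component $r+i$ is $(g_{r+i}'(\bar X)\bar v)^2>0$. Next,
$$F(\bar X)^TF''(\bar X)[\bar v,\bar v]=\tfrac12\kappa^3\sum_{l\in J}g_l''(\bar X)[\bar v,\bar v].$$
Every term is nonnegative by convexity. We show that the term $l=r+j$ is positive. The $(x_j,s_j)$-part $\bar v^{(j)}$ of $\bar v$ is nonzero for small $\kappa$.

For a wLCP with $w_j>0$, the Hessian of $\phi_j$ is positive definite, which suffices. In the other cases, $(\bar x_j,\bar s_j)$ lies off the coordinate axes, because it is near a point of a positive half-axis and $\phi_j=\kappa\ne0$ there. The Hessian of $\phi_j$ at this point then vanishes only in the radial direction. By Euler's identity, the derivative of $\phi_j$ along the radial vector is $\kappa$, whereas its derivative along $\bar v^{(j)}$ is zero. So $\bar v^{(j)}$ is not radial, and the term is positive.

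(ii) We have $\|F(\bar X)\|=O(\kappa^2)$. For small $|t|$, we also have $\|F(\bar X+t\bar v)\|\ge\frac12g_{r+i}^2\ge ct^2$. So (ii) holds with $T=C\kappa$, for large $C$ and small $\kappa$.

(iii) Let a dot denote $d/dt$ along $\bar X+t\bar v$, and let $0<|t|\le2T$. For $l\in J$, the function $g_l$ is convex on this line and attains its minimum $\kappa$ at $t=0$. Hence $t\dot F_l\ge0$, with strict inequality for $l=r+j$. This proves the first inequality in (iii).

For the second, note that $tF_{r+i}\dot F_{r+i}\ge ct^4$. For $l\le r$, put $\gamma_l=g_l''(X^*)[\bar v,\bar v]$. As $\kappa\to0$,
$$g_l=\tfrac12t^2(\gamma_l+o(1)),\qquad\dot g_l=t(\gamma_l+o(1)).$$
Thus $tF_l\dot F_l\ge-o(1)\,t^4$, and summing over all components gives $tF^T\dot F>0$.

Finally, $F(\bar X)$ is a nonzero vector in the range of $F'(\bar X)$. So $F'^TF\ne0$ at $\bar X$ and near it. Theorem 1 completes the proof. □

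### 4.2 Weighted linear complementarity problems with two pairs

**Theorem 5** *Let* $X^*$ *be a regular solution of a wLCP with* $n=2$, *and let* $\Pi$ *be the plane* $Px+Qs+Ry=d$. *Use* $B_0=F'(X^0)$ *and Broyden's choice of the* $\theta_k$. *Then N-BLM converges to a non-solution from a set of starting points in* $\Pi$ *whose density at* $X^*$, *relative to* $\Pi$, *is* $2\alpha/\pi>0$. *Here* $\alpha\in(0,\pi/2]$ *is the angle at which the curves* $g_{r+1}=0$ *and* $g_{r+2}=0$ *meet in* $\Pi$.

*Proof* We use a known reduction for systems with affine equations (see Mannel, 2021b). Suppose that $X^0\in\Pi$ and that the first $r$ rows of $B_0$ are $(P,Q,R)$. By induction, all steps are parallel to $\Pi$ and these rows never change. The matrix $B_k$ is nonsingular exactly when its last two rows are nonsingular on the direction space of $\Pi$. In orthonormal coordinates on $\Pi$, the run is therefore a run of N-BLM for $\frac12(g_{r+1}^2,g_{r+2}^2)$. This system satisfies Assumption 2, and its initial matrix is its exact Jacobian.

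It remains to show that $\kappa\not\equiv0$ in Theorem 3. We claim that $g_{r+i}''(X^*)[\hat x,\hat x]>0$ whenever $(A\hat x)_i\ne0$. If $w_i>0$, this holds because $\phi_i$ has a positive definite Hessian. If $w_i=0$ and, say, $x_i^*>0=s_i^*$, the second derivative equals $(A\hat x)_i^2/x_i^*$.

Choose $\hat x$ with $(A\hat x)_1>0>(A\hat x)_2$. The numerator of $\kappa(\hat x)$ is then positive, so Theorem 3 applies. □

**Example** Consider the wLCP $x=d$, $x_is_i=w_i$, with $n=2$, $m=0$ and $d,w>0$. Its solution is $s_i=w_i/d_i$, and the reduced matrix $A$ is diagonal, so $\alpha=\pi/2$. The identity matrix also has the correct first two rows, and it reduces to the identity on $\Pi$. By Theorems 2 and 5, N-BLM with Broyden's choice fails on a set of density one in $\Pi$, both for $B_0=I$ and for $B_0=F'(X^0)$.

**Remark 2** Tang et al. (2022) also reformulate a $C^1$ system of inequalities $f(x)\le0$, using $F_i=f_i^3+|f_i|^3$. Here the line search itself excludes fast convergence. Suppose that an infinite run converges to a feasible point, and let $\Delta_k>0$ be the distance from $x^k$ to the feasible set. Lemma 1(iii) gives $\|s^k\|^2\le C\|F_k\|\le C\Delta_k^3$. Hence $\Delta_{k+1}^{-1/2}\le\Delta_k^{-1/2}+C$ for large $k$, and so $\Delta_k\ge ck^{-2}$ for $k\ge1$.

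## 5 Conclusions

Squaring the complementarity functions makes the NCP and wLCP equations smooth, but it can cost the line search Broyden-like method its local convergence. We have found open sets of failing initial data near every regular, coupled solution, under the smoothness assumptions of Section 4. For two squared equations, failure has density one with the identity as initial matrix. With the exact initial Jacobian and Broyden's choice, it has positive density under a curvature condition. Newton's method with the same line search converges locally on these problems.

These results are consistent with the theorems of Tang et al. (2022), since the Jacobian is singular at our limit points. They do not address the full-step Broyden iteration. We have also not determined whether failure with the standard initial matrices has positive density when three or more equations are squared.
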